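# Robust Mutual Fund Selection with Arbitrary Alphas: The Sharp Limit of Factor Adjustment

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor-adjusted procedures for selecting skilled funds estimate the realized latent factors from the cross-section. No consistent estimate exists if many alphas may be negative. We ask whether a procedure can nevertheless control the false discovery rate for every alpha vector, while selecting every fund that the Benjamini–Hochberg procedure would select if the latent factors were observed. Suppose that at most $s$ of the $N$ alphas are positive, and put $a_N=\log(N/s)/\sqrt{2\log N}$. We show that this is asymptotically possible if and only if $a_N\to\infty$. For one factor with positive loadings and $a_N\to a_\infty<\infty$, the best attainable probability of containing the oracle selection is exactly $\Phi(a_\infty/\lambda-z_\gamma)$. Here $\lambda$ is the largest standardized loading and $z_\gamma$ is the normal critical value of the nominal level. Both limits are attained by an optimistic procedure (O-BH), which gives each fund its most favorable plausible factor adjustment. A spatial-sign version (OSS-BH) extends the results to heavy-tailed returns with unknown loadings and scales.

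## 1 Introduction

A fund is called skilled if its alpha in a linear factor pricing model is positive. Since thousands of funds are examined at once, it is customary to control the false discovery rate (FDR), usually by the procedure of Benjamini and Hochberg (1995), abbreviated BH. The null hypothesis is composite, and its interior matters. Net of costs, Barras et al. (2010) classify about a quarter of their funds as having negative alpha and fewer than one percent as skilled. Thus it is reasonable to assume that skill is rare, but not that the alpha vector is sparse.

Fund returns also share latent factors. Ignoring them costs power and can inflate the FDR of BH (Lei, 2026; Wei, 2026). Lan and Du (2019), Fan et al. (2019) and Giglio et al. (2021) therefore estimate the common component and subtract it. The estimate is consistent when the alphas are sparse, small, or unrelated to the loadings. For heavy-tailed returns, Wang et al. (2024) proposed the factor-adjusted spatial-sign procedure FSS-BH. Their FDR theorem allows at most $N^\varpi$ skilled funds, with $\varpi<1$. Its proof also uses their condition (C9), which requires $\|\alpha\|^2=O\{N/(T\log N)\}$ for $N$ funds and $T$ periods. Under this condition, the alpha of a typical unskilled fund is negligible relative to its standard error.

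Other results restrict the means in different ways. Harada (2026) dispenses with sparsity when a positive fraction of the standardized means are zero and the rest diverge. Ghosh and Chakrabarti (2026) compare feasible rules with a factor oracle under a sparse prior. Zhao et al. (2026) allow arbitrary alphas and heavy tails, but exclude pervasive latent factors.

Two papers are closest to ours. Carpentier et al. (2021) show that under equicorrelation the oracle BH procedure can be approximated with up to $0.9N$ positive means, provided that all other means are exactly zero. Roquain and Verzelen (2022) show that, for a Gaussian null with unknown mean and variance, the threshold for mimicking the oracle is $N/\log N$ departures from the null in either direction. They also prove that, in their model, oracle power below this threshold is incompatible with validity above it.

We ask what factor adjustment can achieve with no restriction on the negative alphas. We require FDR control for all alpha vectors. When skill is rare, we also require the selected set to contain that of the factor oracle, run at the same level. The oracle's input cannot be estimated consistently in this setting. Even so, the two requirements are compatible exactly when the number $s$ of skilled funds satisfies
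$$\log(N/s)\gg\sqrt{\log N}.$$
This range includes every $s\le N^\varpi$, and it needs neither a bound on $\|\alpha\|$ nor a minimum number of strong signals. For one factor with positive loadings, we also find the exact limit throughout the critical window. To our knowledge, no earlier procedure is known to meet both requirements, even for $s\le N^\varpi$.

Our procedure forms a set of plausible factor realizations and uses the most favorable one for each fund. This reverses the device of Berger and Boos (1994), who use the least favorable value of a nuisance parameter. The set is defined through an unbiasedly estimable function of the means, as in the Fourier method of Jin (2008) and the Chebyshev method of Carpentier et al. (2021). We need a function that is small on a half-line, rises very quickly, and remains bounded, and we construct it from a Coulomb wave function.

Section 2 presents the procedure and the sharp limits in the Gaussian model. Section 3 treats heavy-tailed panels, and Section 4 discusses the scope of the results. All proofs are in the Appendix.

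**Notations.** Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. The level $\gamma\in(0,1)$ is fixed, $z_\gamma=\bar\Phi^{-1}(\gamma)$, and $\ell=\sqrt{2\log N}$. The norm $\|\cdot\|$ is the Euclidean or operator norm. Adding a scalar to a vector adds it to each coordinate. The positive constants $c,C$ may change between lines. Limits are taken as $N\to\infty$, and "w.h.p." means with probability tending to one, uniformly in the alphas.

## 2 Optimistic Fund Selection Procedure

Consider the linear factor pricing model
$$Y_{it}=\alpha_i+\beta_i^\top f_t+\varepsilon_{it},\qquad i\le N,\quad t\le T,\tag{1}$$
and the hypotheses $H_{0i}:\alpha_i\le0$. Suppose first that the errors are Gaussian, with $r$ centered latent factors and a known covariance structure. The least-squares intercepts, divided by their idiosyncratic standard errors, then satisfy
$$X_i=\mu_i+b_i^\top W+\xi_i,\qquad W\sim N(0,\mathbf I_r),\quad \xi\sim N(0,\mathbf R).\tag{2}$$
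Here $\mu_i$ is a positive multiple of $\alpha_i$, $\mathbf R=(\rho_{ij})$ is a correlation matrix, and $W$ and $\xi$ are independent. The standardized loadings $b_i^\top$ are the rows of a matrix $\mathbf B$.

Let $\mathcal H_0=\{i:\mu_i\le0\}$. For a selected set $\hat{\mathcal A}$, put
$$\mathrm{FDP}=\frac{|\hat{\mathcal A}\cap\mathcal H_0|}{|\hat{\mathcal A}|\vee1},\qquad \mathrm{FDR}=\mathbb E(\mathrm{FDP}).$$
A possibly randomized procedure is *valid* if
$$\limsup_{N\to\infty}\ \sup_{\mu\in\mathbb R^N}\mathrm{FDR}\le\gamma .$$

The *oracle selection* $\mathcal A^*$ is the output of BH at level $\gamma$ applied to the $p$-values $\bar\Phi(X_i-b_i^\top W)$. Let $\Theta(s)$ be the set of vectors with at most $s$ positive coordinates. For integers $1\le s_N\le N$, define
$$\Pi_N=\inf_{\mu\in\Theta(s_N)}\mathbb P_\mu(\hat{\mathcal A}\supseteq\mathcal A^*),\qquad a_N=\frac{\log(N/s_N)}{\ell}.$$
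If $\Pi_N\to1$, the average power of the procedure is asymptotically at least that of the oracle, uniformly over $\Theta(s_N)$.

To see the difficulty, take one factor, equal loadings and $\mathbf R=\mathbf I_N$. Least-squares adjustment replaces $X_i$ by $X_i-\bar X$. If half of the $\mu_i$ equal $0$ and half equal $-2\delta$, the zero-alpha funds acquire mean $\delta$. When $\delta\ell\to\infty$, one of them passes the Bonferroni cutoff w.h.p., and the FDR tends to one. In this example, (C9) of Wang et al. (2024) says precisely that $\delta\ell=O(1)$. Moreover, no estimator of $W$ is uniformly consistent, since $(\mu,W)$ and $(\mu-\mathbf B,W+1)$ produce the same data.

We therefore do not estimate $W$. Choose $a>0$ and a constant $\kappa\in(0,1]$, and define
$$\psi(x)=\int_0^1\cos\Big\{\frac{\ell}{\pi}(\kappa xu-a\operatorname{artanh}u)\Big\}du,\qquad 
g(x)=\frac{e^{-x^2/(2\ell^2)}}{\ell}\int_{x-\ell}^{x}\frac{\psi(u)^2}{\psi(0)^2}\,du.\tag{3}$$
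Let $k$ be the kernel with $\mathbb Ek(x+Z)=g(x)$ for $Z\sim N(0,1)$. It is given explicitly in (15) below.

We use BH with a cap on its critical levels. Put $n=\lfloor N/\ell\rfloor$ and
$$t_m=\bar\Phi^{-1}\{\gamma(m\wedge n)/N\},\qquad m\ge1.$$
For $y\in\mathbb R^N$, let $m$ be the largest positive integer with $\#\{i:y_i\ge t_m\}\ge m$, and set $S(y)=\{i:y_i\ge t_m\}$. Then $|S(y)|=m$. If there is no such integer, set $S(y)=\emptyset$.

**Algorithm 1 (O-BH).** The input is $(X_i,b_i)_{i\le N}$, the parameters $a,\kappa$, and a compact set $\mathcal K\subset\mathbb R^r$.

1. Draw $U_1,U_2$ uniformly from $[3,4]$, independently of each other and of the data.
2. Compute $\hat G(w)=N^{-1}\sum_i k(X_i-b_i^\top w)$ and $\hat{\mathcal W}=\{w\in\mathcal K:\hat G(w)\le U_1\}$. If $\hat{\mathcal W}$ is empty, select no fund.
3. Otherwise put $\hat y_i=\max_{w\in\hat{\mathcal W}}(X_i-b_i^\top w)+U_2\ell^{-3/2}$ and select $S(\hat y)$.

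The function $g$ is at most $1$ on $(-\infty,0]$ and at most $e^{a\ell}$ everywhere. Hence the true $W$ passes the test in Step 2 when at most $Ne^{-a\ell}$ funds are skilled.

Conversely, moving the mean of a null fund to $x>0$ multiplies its tail probabilities by at most about $e^{\ell x}$. For $x<\kappa a$, that fund contributes at least about $e^{\ell\sqrt{\kappa ax}}$ to $N\hat G$, which is much more. Thus the accepted values of $w$ add almost no false discoveries, even jointly, unless they move some null mean beyond $\kappa a$.

We use the following conditions.

**(C1)** The number $r$ is fixed, $\max_i\|b_i\|\le C$, and the eigenvalues of $\mathbf R$ lie in $[1/C,C]$.

**(C2)** The constant $\lambda>0$ satisfies $\liminf N^{-1}\#\{i:\|b_i\|\ge\lambda'\}>0$ for every $\lambda'<\lambda$.

Under (C1), Condition (C2) holds for some $\lambda$ whenever $\liminf N^{-1}\sum_i\|b_i\|^2>0$.

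**Theorem 1.** *Assume (C1). Let $a\to\infty$ with $a=o(\ell)$, and let $\mathcal K=\{w:\|w\|\le\sqrt a\}$. Then O-BH is valid, and $\Pi_N\to1$ whenever $a_N\ge a$ for large $N$.*

The single choice $a=\log\log N$ covers all sparsity levels $s_N\le N^\varpi$ with fixed $\varpi<1$.

**Theorem 2.** *Assume (C1) and (C2), and let $a_N\to a_\infty\in[0,\infty)$. For every $\delta>0$ there are vectors $\mu\in\Theta(s_N)$ at which the oracle selects a skilled fund w.h.p., whereas every valid procedure satisfies*
$$\limsup\mathbb P_\mu(\hat{\mathcal A}\ne\emptyset)\le\Phi(a_\infty/\lambda-z_\gamma)+\delta .$$
*In particular, every valid procedure has $\limsup\Pi_N\le\Phi(a_\infty/\lambda-z_\gamma)$.*

Apply Theorem 1 with $a=a_N\wedge\log\log N$, and Theorem 2 along subsequences. It follows that, under (C1) and (C2), **a valid procedure with $\Pi_N\to1$ exists if and only if $a_N\to\infty$.** The next theorem shows that the constant in Theorem 2 is exact.

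**Theorem 3.** *Assume (C1) and (C2), with $r=1$, $\min_ib_i\ge1/C$ and $\lambda_N=\max_ib_i\to\lambda$. Let $a_N\to a_\infty\in(0,\infty)$. Take*
$$a=a_N,\qquad\kappa=1,\qquad \mathcal K=[w_0,w_0+\sqrt\ell],\qquad w_0=z_\gamma-a_N/\lambda_N .$$
*Then O-BH is valid and*
$$\Pi_N\to\Phi(a_\infty/\lambda-z_\gamma).$$

When $a_\infty=0$, the bound equals $\gamma$ and is attained by selecting all funds with probability $\gamma$. The covariance in simulation Scenario II of Wang et al. (2024), with parameter $\rho\in(0,1)$, satisfies the assumptions of Theorem 3 with $\lambda=\sqrt{\rho/(2-\rho)}$.

## 3 Spatial-Sign Procedure for Heavy-Tailed Returns

We return to (1) and let the error vectors be
$$\varepsilon_t=v_t(\mathbf\Gamma\zeta_t+e_t),\qquad \zeta_t\sim N(0,\mathbf I_r),\quad e_t\sim N(0,\mathbf\Sigma),\tag{4}$$
with all $\zeta_t$ and $e_t$ independent. The scales $v_t>0$, the matrices $\mathbf\Gamma$ and $\mathbf\Sigma$, and the number $r$ are unknown. We treat $(f_t,v_t)_{t\le T}$ as fixed. Drawing the $v_t$ independently at random gives heavy-tailed elliptical errors.

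Write $\Gamma_i^\top$ for the rows of $\mathbf\Gamma$, $\sigma_i^2=\Sigma_{ii}$, and $\tilde f_t=(1,f_t^\top)^\top$. Let $\alpha_i^\circ$ be the least-squares intercept with weights $v_t^{-2}$, and let $\tau^{-2}$ be the first diagonal entry of $(\sum_tv_t^{-2}\tilde f_t\tilde f_t^\top)^{-1}$. Then
$$X_i=\tau\alpha_i^\circ/\sigma_i,\qquad \mu_i=\tau\alpha_i/\sigma_i,\qquad b_i=\Gamma_i/\sigma_i\tag{5}$$
satisfy (2) exactly. We define $\mathcal A^*$ from (5), so the oracle now knows the scales as well as the latent component. In the definitions of validity and $\Pi_N$, the supremum and infimum also range over the $\beta_i$.

**Algorithm 2 (OSS-BH).**

1. Regress each fund on $\tilde f_t$ by ordinary least squares, obtaining residual vectors $\hat\varepsilon_t\in\mathbb R^N$.
2. Let the columns of $\hat{\mathbf\Xi}$ be the orthonormal eigenvectors of $T^{-1}\sum_t\hat\varepsilon_t\hat\varepsilon_t^\top/\|\hat\varepsilon_t\|^2$ with eigenvalues above $T^{-1/2}$. Put
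$$\hat{\mathbf P}=\hat{\mathbf\Xi}\hat{\mathbf\Xi}^\top,\qquad \hat v_t=N^{-1/2}\|(\mathbf I-\hat{\mathbf P})\hat\varepsilon_t\|,\qquad \hat z_t=\hat\varepsilon_t/\hat v_t .$$
3. Compute $\hat\alpha_i$ and $\hat\tau$ in the same way as $\alpha_i^\circ$ and $\tau$, with $\hat v_t$ in place of $v_t$.
4. Put $\hat\zeta_t=(T^{-1}\sum_s\hat{\mathbf\Xi}^\top\hat z_s\hat z_s^\top\hat{\mathbf\Xi})^{-1/2}\hat{\mathbf\Xi}^\top\hat z_t$, and
$$\hat\Gamma_i=T^{-1}\sum_t\hat z_{it}\hat\zeta_t,\qquad \hat\sigma_i^2=T^{-1}\sum_t\hat z_{it}^2-\|\hat\Gamma_i\|^2 .$$
5. Run Algorithm 1 on $\hat X_i=\hat\tau\hat\alpha_i/\hat\sigma_i$ and $\hat b_i=\hat\Gamma_i/\hat\sigma_i$.

Step 2 is a spatial-sign variant of the robust principal components of He et al. (2022). Step 3 uses the inverse-norm weighting of Feng et al. (2021) and Zhao et al. (2026). Unlike in FSS-BH, the first regression includes the intercept, so the estimated loadings and scales do not depend on $\alpha$.

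The conditions are as follows.

**(C3)** The dimension of $f_t$ and the number $r\ge1$ are fixed, $\operatorname{tr}\mathbf\Sigma=N$, and $\max_i\|\Gamma_i\|\le C$. The eigenvalues of $\mathbf\Sigma$ and $\mathbf\Gamma^\top\mathbf\Gamma/N$ lie in $[1/C,C]$.

**(C4)** For some $\vartheta\in(0,1]$, $N^\vartheta\le T\le CN$. Each of
$$\max_t(\|f_t\|+v_t^{-1}),\qquad T^{-1}\sum_tv_t^2,\qquad \Big\|\Big\{T^{-1}\sum_t(1\wedge v_t^{-2})\tilde f_t\tilde f_t^\top\Big\}^{-1}\Big\|$$
is at most $(\log N)^C$.

The trace condition is a normalization, and (C3) implies (C1). The three bounds in (C4) hold w.h.p. for i.i.d. nondegenerate Gaussian $f_t$ and errors that are Gaussian, finite Gaussian scale mixtures, or multivariate $t$ with more than two degrees of freedom. By conditioning, the guarantees for OSS-BH apply to these models.

**Theorem 4.** *Assume (C3) and (C4).*

*(i) If $8\kappa^2/\pi^2<\vartheta$, then Theorem 1 holds for OSS-BH.*

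*(ii) Theorem 2 holds for all procedures based on the panel $(Y_{it})$, even if they are given $(v_t)$, $\mathbf\Gamma$ and $\mathbf\Sigma$.*

*(iii) If $\vartheta>8/\pi^2\approx0.811$, and in particular if $T\asymp N$, then Theorem 3 holds for OSS-BH. Here the sign is chosen so that $\sum_i\hat b_i>0$, and $\max_i\hat b_i$ replaces $\lambda_N$ in $w_0$.*

## 4 Conclusion

Negative alphas prevent consistent estimation of the realized latent factors. A valid procedure can still recover all discoveries of the factor oracle, provided that the proportion of skilled funds is smaller than $\exp(-C\sqrt{\log N})$ for every $C$. This condition is also necessary.

The results are asymptotic. The remainder bounds decay slowly, and we make no claim about the performance of these algorithms at practical sample sizes. Section 3 assumes Gaussian scale mixtures and polynomial growth of $T$, whereas Wang et al. (2024) allow general elliptical laws and $\log N=o(T^{1/5})$. As in their model, the latent factors have mean zero. For several factors, or loadings of both signs, we have found the threshold but not the exact limit inside the critical window.

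## 5 Appendix

### 5.1 Proof of Theorem 1

We first set up an argument that also serves for Theorems 3 and 4. Assume (C1), let $a\ge c$ and $a=o(\ell)$, and let $\mathcal K$ lie in the centered ball of radius $\ell$. Put $d=\kappa a$. All statements are for large $N$, and all $o(1)$ terms are uniform in $\mu$.

Write $x_i(w)=X_i-b_i^\top w$. We allow Algorithm 1 to use, in place of the $x_i$, any continuous random functions $\hat x_i$ such that, for a constant $c_0>4\kappa^2/\pi^2$, w.h.p.
$$|\hat x_i(w)-x_i(w)|\le N^{-c_0}\{1+|x_i(w)|\}\qquad\text{for all } i\le N,\ w\in\mathcal K.\tag{6}$$
Define
$$G(w)=N^{-1}\sum_ig\{\mu_i+b_i^\top(W-w)\},\qquad \mathcal W=\{w\in\mathcal K:G(w)\le U_1\}.$$
If $\mathcal W\neq\emptyset$, put
$$\nu_i=\mu_i+\max_{w\in\mathcal W}b_i^\top(W-w),\qquad \eta=U_2\ell^{-3/2},\qquad y=\nu+\xi+\eta .$$
The set $\mathcal W$ and the vector $\nu$ depend only on $(W,U_1)$, which is independent of $(\xi,U_2)$.

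We measure the inflation of the null tails by
$$J(x)=\sup_{t_n\le t\le t_1}\frac{\bar\Phi(t-x)}{\bar\Phi(t)},\qquad I(\nu)=N^{-1}\sum_{i\in\mathcal H_0}J(\nu_i).$$
We have $t_n\to\infty$, $t_1\le\ell$ and $t_1/\ell\to1$. The normal hazard rate at $t$ lies between $t$ and $t_++1$. Hence $J$ is increasing and, for $\delta\ge0$ and $m'\le m$,
$$J(x)\le e^{(\ell+1)x_+},\qquad J(x-\delta)\le e^{-\delta(t_n-x)}J(x),\qquad 0\le t_{m'}-t_m\le\frac{\log(m/m')}{t_m}.\tag{7}$$
Also, uniformly in $x$,
$$J(x+5\ell^{-3/2})\le\{1+o(1)\}J(x)+o(1).\tag{8}$$
For $x\ge-\ell$ this follows from the hazard bound. For $x<-\ell$ the left side is at most $J(-1)\le e^{-t_n}$.

**Lemma 1.** *We have $0\le g\le e^{a\ell}$ on $\mathbb R$ and $g\le1$ on $(-\infty,0]$. For $\ell^{-2}\le x\le\ell$,*
$$g(x)\ge\ell^{-14}\exp\{\ell\sqrt{d(x\wedge d)}\}.$$
*Moreover, $(1+|x|)\{|k(x)|+|k'(x)|\}\le M$ for all $x$, where $M=N^{4\kappa^2/\pi^2+o(1)}$.*

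**Lemma 2.** *Assume (6). There is a constant $C_0\ge5$ such that, with $\epsilon=C_0\ell^{-2}$, the following holds w.h.p. Either $\mathcal W$ and $\hat{\mathcal W}$ are both empty, or both are nonempty and*
$$y_i\ge t+\epsilon\ \Longrightarrow\ \hat y_i\ge t\ \Longrightarrow\ y_i\ge t-\epsilon\qquad\text{for all } i\le N,\ t\in[0,\ell].\tag{9}$$

**Lemma 3.** *(i) Let $\nu$ be any deterministic vector with $\max_{i\in\mathcal H_0}\nu_i\le\ell/4$ and $I(\nu)\le2$. Let $y=\nu+\xi+\eta$, let $\hat y$ be any random vector, and let $\mathcal F$ be the event (9). Then, uniformly in $\nu$ and $\hat y$,*
$$\mathbb E[\mathrm{FDP}\{S(\hat y)\};\mathcal F]\le\gamma I(\nu)+o(1).$$
*(ii) If $\mu\in\Theta(Ne^{-a\ell})$, then $|\mathcal A^*|\le n$ w.h.p.*

Call $x\in\mathbb R^N$ *tame* if
$$\sum_{i\in\mathcal H_0:\ x_i\ge\ell^{-2}}\exp\{\ell\sqrt{d(x_i\wedge d)}\}\le4N\ell^{14}.$$
Decreasing coordinates preserves tameness. By Lemma 1, the vector $\mu+\mathbf B(W-w)$ is tame whenever $w\in\mathcal W$ and $\max_ib_i^\top(W-w)\le\ell$.

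**Lemma 4.** *Fix $\delta\in(0,1)$. Let $x^{(1)},\dots,x^{(L)}$, with $L\le\ell^C$, be tame vectors whose coordinates in $\mathcal H_0$ are at most $(1-\delta)d$. If $\nu_i\le\max_jx_i^{(j)}+C\ell^{-2}$ for all $i$, then $I(\nu)\le1+o(1)$.*

The lemmas yield two general bounds. First, let $I_0\le2$, and let $\mathcal B$ be an event determined by $(W,U_1)$. Suppose that on $\mathcal B$ either $\mathcal W=\emptyset$, or $\max_{\mathcal H_0}\nu_i\le\ell/4$ and $I(\nu)\le I_0$. Apply Lemma 2, and then Lemma 3(i) conditionally on $(W,U_1)$. This gives
$$\mathrm{FDR}\le\gamma I_0+\mathbb P(\mathcal B^c)+o(1).\tag{10}$$

Second, let $\mu\in\Theta(Ne^{-a\ell})$. Lemma 1 gives $G(W)=N^{-1}\sum_ig(\mu_i)\le2$. If $W\in\mathcal K$, then $W\in\mathcal W$, so $y-\epsilon\ge\mu+\xi$ coordinatewise. On the event (9), it follows that $S(\hat y)\supseteq S(\mu+\xi)$. The latter set contains $\mathcal A^*$ when $|\mathcal A^*|\le n$. By Lemmas 2 and 3(ii),
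$$\mathbb P_\mu(\hat{\mathcal A}\supseteq\mathcal A^*)\ge\mathbb P(W\in\mathcal K)-o(1).\tag{11}$$

Now take $a$ and $\mathcal K$ as in Theorem 1. Since $\mathbb P(W\in\mathcal K)\to1$, (11) gives $\Pi_N\to1$.

For validity, let $\mu$ be arbitrary and $\mathcal B=\{W\in\mathcal K\}$. On $\mathcal B$ we have $b_i^\top(W-w)\le2C\sqrt a\le d/2$ for all $i$ and all $w\in\mathcal K$. If $\mathcal W\ne\emptyset$, choose an $\ell^{-2}$-net $w_1,\dots,w_L$ of $\mathcal W$, contained in $\mathcal W$, with $L\le C\ell^{3r}$. Lemma 4 applies to $x^{(j)}=\mu+\mathbf B(W-w_j)$ and gives $I(\nu)\le1+o(1)$. By (10), $\mathrm{FDR}\le\gamma+o(1)$. $\square$

### 5.2 Proof of Theorem 2

We use the standard inequality
$$\operatorname{Var}\sum_iF_i(\xi_i)\le\|\mathbf R\|\sum_i\operatorname{Var}F_i(\xi_i).\tag{12}$$
It follows by expanding the $F_i$ in Hermite polynomials, because every Hadamard power of $\mathbf R$ has norm at most $\|\mathbf R\|$.

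Fix $a'>a_\infty$ and $0<\lambda'<\lambda$. By (C2) and a finite covering of the unit sphere, there is a unit vector $e$, depending on $N$, with $b_i^\top e\ge\lambda'$ for at least $cN$ indices. Let $\mathcal D$ consist of $\min(s_N,\lfloor cN\rfloor)$ of these indices. Put $\theta=(a'/\lambda')e$ and
$$\mu_i=b_i^\top\theta\quad(i\in\mathcal D),\qquad \mu_i=\min(b_i^\top\theta,0)\quad(i\notin\mathcal D).$$
Then $\mu\in\Theta(s_N)$, $\mu_i\ge a'$ on $\mathcal D$, and $\mu'=\mu-\mathbf B\theta$ has no positive coordinate.

The number of $i\in\mathcal D$ with $\mu_i+\xi_i\ge t_1$ has expectation at least
$$|\mathcal D|\,\frac\gamma N\,e^{a'(t_1-a')}=\exp[\{a'-a_\infty+o(1)\}\ell]\to\infty .$$
By (12), this number is positive w.h.p. The oracle selects every such fund.

Under $\mu'$ all selections are false, so a valid procedure has $\mathbb P_{\mu'}(\hat{\mathcal A}\neq\emptyset)\le\gamma+o(1)$. The data under $\mu$ are obtained from those under $\mu'$ by replacing $W$ with $W+\theta$. The Neyman–Pearson lemma for this Gaussian shift gives
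$$\mathbb P_\mu(\hat{\mathcal A}\ne\emptyset)\le\Phi(\|\theta\|-z_\gamma)+o(1).\tag{13}$$
Since $\|\theta\|=a'/\lambda'$ can be taken arbitrarily close to $a_\infty/\lambda$, the theorem follows. $\square$

### 5.3 Proof of Theorem 3

By (11), $\liminf\Pi_N\ge\Phi(a_\infty/\lambda-z_\gamma)$. In view of Theorem 2, it remains to prove validity. The FDR could receive a contribution $\gamma$ from ordinary false discoveries and another $\gamma$ from the event $W>z_\gamma$. We show that no single $\mu$ incurs both.

If $\mathcal W\neq\emptyset$, positivity of the loadings gives
$$\nu=\mu+\Delta\mathbf B,\qquad\Delta=W-\min\mathcal W\le W-w_0 .$$
Fix $\delta\in(0,1/2)$, and put $\Delta_1=(1-\delta)a_N/\lambda_N$ and $x=\mu+\Delta_1\mathbf B$. The vector $x$ is deterministic. Since $d=a_N$, its null coordinates are at most $(1-\delta)d$.

*Case 1: $x$ is not tame.* Let $\mathcal B=\{|W|\le\sqrt\ell\}$. On $\mathcal B$, the vector $\nu$ is tame whenever $\mathcal W\ne\emptyset$. Since decreasing coordinates preserves tameness, we must have $\Delta<\Delta_1$. The null coordinates of $\nu$ are therefore at most $(1-\delta)d$. Lemma 4 and (10) give $\mathrm{FDR}\le\gamma+o(1)$.

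*Case 2: $x$ is tame.* Lemma 4 gives $I(x)\le1+o(1)$. Let $\mathcal B=\{W\le z_\gamma-2\delta a_N/\lambda_N\}$. On $\mathcal B$ we have $\Delta\le\Delta_1-\delta a_N/\lambda_N$, so $\nu\le x-c\delta$ coordinatewise. By (7),
$$I(\nu)\le e^{-c\delta(t_n-a_N)}I(x)=o(1).$$
Hence (10) gives $\mathrm{FDR}\le\bar\Phi(z_\gamma-2\delta a_\infty/\lambda)+o(1)$.

Both bounds are uniform in $\mu$, and the procedure does not depend on $\delta$. Letting $\delta\downarrow0$ proves validity. $\square$

### 5.4 Proof of Theorem 4

Write $A\prec A'$ if $|A|\le(\log N)^CA'$ w.h.p., simultaneously over all indices that appear.

**Lemma 5.** *Under (C3) and (C4), the matrix $\hat{\mathbf\Xi}$ has $r$ columns w.h.p., and there is a random orthogonal matrix $\mathbf O$ such that, uniformly in the $\alpha_i$ and $\beta_i$,*
$$\|\hat b_i-\mathbf Ob_i\|\prec T^{-1/2},\qquad \hat X_i-X_i\prec T^{-1/2}(1+|X_i|).$$

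For (i), put $\hat x_i(w)=\hat X_i-\hat b_i^\top\mathbf Ow$. The rotation does not change the output, because $\mathcal K$ is a centered ball.

For (iii), the sign convention gives $\mathbf O=1$ w.h.p. The estimated endpoint satisfies $\hat w_0-w_0\prec T^{-1/2}$, and we put $\hat x_i(w)=\hat X_i-\hat b_i(w+\hat w_0-w_0)$.

In both cases Lemma 5 gives (6) for every $c_0<\vartheta/2$. By assumption, we can choose $c_0>4\kappa^2/\pi^2$. Sections 5.1 and 5.3 then apply.

For (ii), note that $\tau^2=\min_u\sum_t(1-u^\top f_t)^2/v_t^2$, and let $u$ attain the minimum. Take $\mu,\mu',\theta$ from Section 5.2, with corresponding alphas $\alpha$ and $\alpha'=\alpha-\mathbf\Gamma\theta/\tau$. Consider the panel with intercept $\alpha$ and slope matrix $-\mathbf\Gamma\theta u^\top/\tau$. It is obtained from the panel with intercept $\alpha'$ and zero slopes by the substitution
$$\zeta_t\mapsto\zeta_t+\theta\,\frac{1-u^\top f_t}{\tau v_t}.$$
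This shift of the standard Gaussian vector $(\zeta_t)_{t\le T}$ has norm $\|\theta\|$. Thus (13) holds for procedures based on the whole panel. $\square$

### 5.5 Proof of Lemma 1

Put $\omega=\kappa\ell/\pi$, $D=a/\kappa\ge d$, and $H=a\ell=\pi\omega D$. For large $N$ we have $1\le H\le\ell^2$. The substitution $u=\tanh s$ gives
$$\psi(0)=\int_0^\infty\frac{\cos(\omega Ds)}{\cosh^2s}\,ds=\frac{H/2}{\sinh(H/2)}\ge e^{-H/2}.$$
Let $\varphi=\psi/\psi(0)$. Since $|\psi|\le1$, we have $\varphi^2\le e^H$, and hence $0\le g\le e^H$.

Integrating the $u$-derivative of $(1-u^2)\sin\{\omega(xu-D\operatorname{artanh}u)\}$ over $[0,1]$ yields
$$x\varphi''+2\varphi'=\omega^2(D-x)\varphi.\tag{14}$$
Thus $x\varphi(x)$ is a multiple of the regular Coulomb wave function $F_0(\omega D/2,\omega x)$; see Olver et al. (2010, Chapter 33). We derive the required bounds directly from (14).

*The negative half-line.* For $x\le0$, put
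$$E(x)=\varphi(x)^2+\frac{x\varphi'(x)^2}{\omega^2(x-D)}.$$
By (14), $E'(x)=(3D-4x)\varphi'(x)^2/\{\omega^2(D-x)^2\}\ge0$. Therefore $\varphi(x)^2\le E(x)\le E(0)=1$, and so $g\le1$ on $(-\infty,0]$.

*Growth on $[0,D]$.* Since $(x^2\varphi')'=\omega^2x(D-x)\varphi$, the function $\varphi$ is positive and increasing on $[0,D]$. Put $p(x)=x\varphi(x)$, $q(x)=\omega\sqrt{D/x-1}$, and
$$\Lambda(x)=\int_0^xq=2\omega D\int_0^{\sqrt{x/D}}\sqrt{1-u^2}\,du .$$
The last integral is concave in its upper limit, so
$$\frac H2\sqrt{x/D}\le\Lambda(x)\le\frac{2H}{\pi}\sqrt{x/D}.$$

By (14), $p''=q^2p$. The function $F=p'-qp$ satisfies $F(0+)=1$ and $F'=-qF-q'p\ge-qF$. Hence $F\ge e^{-\Lambda}$, which means that $(pe^{-\Lambda})'\ge e^{-2\Lambda}$. Since $e^{-2\Lambda}$ is decreasing,
$$\varphi(x)e^{-\Lambda(x)}\ge\frac1x\int_0^xe^{-2\Lambda}\ge\frac1D\int_0^{D}e^{-2\Lambda}\ge e^{-2}H^{-2}.$$
The last step restricts the integral to $[0,D/H^2]$. As $H\sqrt{x/D}=\ell\sqrt{dx}$, we obtain
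$$\varphi(x)^2\ge e^{-4}H^{-4}e^{\ell\sqrt{dx}},\qquad 0\le x\le D.$$

For $x\in[\ell^{-2},\ell]$, put $x'=x\wedge d$ and restrict the integral defining $g$ to $[(1-1/H)x',x']$. On this interval the exponent is at least $\ell\sqrt{dx'}-1$, because $\ell d\le H$. Hence $g(x)\ge e^{-6}\ell^{-3}H^{-5}e^{\ell\sqrt{dx'}}$, which gives the stated lower bound.

*The kernel.* We have $\psi(x)=\frac12\int_{-1}^1\exp\{\mathrm i\omega(xu-D\operatorname{artanh}u)\}du$. Squaring and averaging over translations shows that
$$g(x)=e^{-x^2/(2\ell^2)}\int e^{\mathrm iux}\varrho(du),$$
where $\varrho$ is a complex measure on $[-2\omega,2\omega]$ with total variation at most $e^H$. Define
$$k(x)=\frac{\ell}{\sqrt{\ell^2-1}}\operatorname{Re}\int\exp\Big\{\frac{\ell^2u^2+2\mathrm i\ell^2ux-x^2}{2(\ell^2-1)}\Big\}\varrho(du).\tag{15}$$
Gaussian integration gives $\mathbb Ek(x+Z)=g(x)$. From (15),
$$(1+|x|)(|k|+|k'|)\le C\ell^2e^{H+2\omega^2}.$$
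Finally, $H=o(\log N)$ and $2\omega^2=(4\kappa^2/\pi^2)\log N$. $\square$

### 5.6 Proof of Lemma 2

Given $W$, the average $\tilde G(w)=N^{-1}\sum_ik\{x_i(w)\}$ has mean $G(w)$. It is a $CMN^{-1/2}$-Lipschitz function of the standard Gaussian vector $\mathbf R^{-1/2}\xi$. Both $\tilde G$ and $G$ are $CM$-Lipschitz in $w$. Gaussian concentration on an $N^{-1}$-net of $\mathcal K$ therefore gives, w.h.p.,
$$\sup_{\mathcal K}|\tilde G-G|\le MN^{-1/2}\log N.$$
By (6) and the bound on $(1+|x|)|k'(x)|$, we also have $\sup_{\mathcal K}|\hat G-\tilde G|\le CMN^{-c_0}$ w.h.p. Since $4/\pi^2<1/2$, it follows that $\sup_{\mathcal K}|\hat G-G|\le N^{-c}$ w.h.p.

Write $\mathcal K$ as a union of at most $C\ell^{3r}$ compact cells of diameter at most $\ell^{-2}$. The minima of $G$ over the cells are independent of $U_1$. So w.h.p. none of them is within $N^{-c}$ of $U_1$. Then $\mathcal W$ and $\hat{\mathcal W}$ meet exactly the same cells. If they are nonempty, (6) gives
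$$|\hat y_i-y_i|\le C\ell^{-2}+N^{-c_0}(C\ell+|y_i|),$$
which implies (9). $\square$

### 5.7 Proof of Lemma 3

Write $I=I(\nu)$. Fix $\delta\in(0,1)$ and a positive integer $K$. We treat large and small selected sets separately, as Wei (2026) does under the global null.

*Step 1: large sets.* Let
$$V_m=\#\{i\in\mathcal H_0:\nu_i+\xi_i\ge t_m-5\ell^{-3/2}\}.$$
By (8) and (12), $\mathbb EV_m\le\{\gamma I+o(1)\}m$ and $\operatorname{Var}V_m\le Cm$. Apply Chebyshev's inequality at the points $m=K(1+\delta)^j$, $j\ge0$, and use monotonicity between them. With probability at least $1-C/(\delta^3K)$,
$$V_m\le(\gamma I+4\delta)m\qquad\text{for all }m\ge K.\tag{16}$$

*Step 2: removing the perturbation.* Put $m^\pm=|S(y\pm\epsilon)|$. For fixed $\xi$, the quantity $|S(\nu+\xi+\eta)|\wedge K$ is nondecreasing in $\eta$ and has at most $K$ jumps. Therefore
$$\mathbb P(m^-\wedge K\ne m^+\wedge K)\le2K\epsilon\ell^{3/2}=o(1).$$
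On $\mathcal F$ we have $S(y-\epsilon)\subseteq S(\hat y)\subseteq S(y+\epsilon)$. Outside the exceptional event just bounded, there are thus two possibilities on $\mathcal F$. Either $m^-\ge K$, and (16) bounds the FDP, or $S(\hat y)=S(y)$ has fewer than $K$ elements. Consequently,
$$\mathbb E[\mathrm{FDP}\{S(\hat y)\};\mathcal F]\le\gamma I\,\mathbb P(m^-\ge K)+Q+4\delta+\frac{C}{\delta^3K}+o(1),\tag{17}$$
where $Q=\mathbb E[\mathrm{FDP}\{S(y)\};|S(y)|<K]$. It suffices to prove
$$Q\le\gamma I\,\mathbb P(m^-<K)+o(1).\tag{18}$$
Part (i) then follows by letting $N\to\infty$, $K\to\infty$ and $\delta\downarrow0$, in this order.

*Step 3: small sets.* Condition on $\eta$. Let $m_i$ be the size of the selected set when $y_i$ is replaced by $+\infty$. The usual leave-one-out identity (Benjamini and Yekutieli, 2001) is
$$\{i\in S(y),\ |S(y)|=m\}=\{y_i\ge t_m,\ m_i=m\}.$$
It gives
$$Q\le\frac\gamma N\sum_{i\in\mathcal H_0}J(\nu_i+\eta)\sum_{m<K}\mathbb P(m_i=m\mid y_i\ge t_m).\tag{19}$$
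The indices with $\nu_i<-\ell$ contribute at most $KJ(-1)=o(1)$, and we discard them.

For the other null indices, put $u_i=t_1-\nu_i\in[\ell/2,2\ell]$. The mean overshoot of a standard normal variable above $z>0$ is at most $1/z$. Together with (7), this gives $\mathbb E(|\xi_i-u_i|\mid y_i\ge t_m)=o(1)$, uniformly for $m<K$.

Given $\xi_i=u$, the vector $\xi_{-i}$ is Gaussian with mean $u\mathbf R_{-i,i}$. Its covariance does not depend on $u$ and has eigenvalues at least $1/C$. Since $\|\mathbf R_{-i,i}\|\le C$, this law is $C$-Lipschitz in $u$ in total variation. The inner sum in (19) therefore equals
$$\mathbb P(m_i<K\mid\xi_i=u_i)+o(1).$$

*Step 4: removing the conditioning.* The vector $\xi^{(i)}=\xi+(u_i-\xi_i)\mathbf R_{\cdot i}$ has the law of $\xi$ given $\xi_i=u_i$. Let $m_i'$ be the value of $m_i$ computed from $\xi^{(i)}$. Put $\mathcal N_i=\{j:|\rho_{ij}|>\ell^{-3}\}$, so that $|\mathcal N_i|\le C\ell^6$.

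Suppose that $m^-\ge K$ and $\max_j|\xi_j|\le2\ell$; the latter holds w.h.p. Write $S^-=S(y-\epsilon)$. Every $j\in S^-\setminus\mathcal N_i$ satisfies
$$\nu_j+\xi_j^{(i)}+\eta\ge t_{m^-}+\epsilon-4\ell^{-2}\ge t_{m^-}+\ell^{-2}.$$
By symmetry of $\mathbf R$, $\sum_i|S^-\cap\mathcal N_i|\le C\ell^6m^-$. Thus, for all but $C\ell^9$ indices $i$, the integer $m'=|S^-\setminus\mathcal N_i|$ is at least $(1-\ell^{-3})m^-$. For these indices $m'\ge K$, and $t_{m'}\le t_{m^-}+\ell^{-2}$ by (7). Hence $m_i'\ge K$.

Since $\nu_i\le\ell/4$, each weight $J(\nu_i+\eta)$ is at most $N^{1/2+o(1)}$. The exceptional indices therefore contribute $o(1)$ to (19). By (8), the total weight is at most $N\{I+o(1)\}$. Taking expectations proves (18).

*Part (ii).* The number of null oracle $p$-values at most $\gamma m/N$ has mean at most $\gamma m$. Repeat Step 1 with $K=n$ and with $\delta$ so small that $\gamma+4\delta<1$. W.h.p., this number is at most $(\gamma+4\delta)m$ for all $n\le m\le N$. There are at most $Ne^{-a\ell}=o(n)$ skilled funds, so no such $m$ satisfies the BH condition. $\square$

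### 5.8 Proof of Lemma 4

For $\ell^{-3/2}<x\le(1-\delta)d$,
$$\ell\sqrt{dx}-(\ell+1)x\ge\sqrt{dx}\,\{\ell-(\ell+1)\sqrt{1-\delta}\}\ge c\ell^{1/4}.$$
Use the first bound in (7), and apply tameness to the coordinates that exceed $\ell^{-3/2}$. This gives
$$I(\nu)\le e^{C/\ell}\big\{e^{(\ell+1)\ell^{-3/2}}+4L\ell^{14}e^{-c\ell^{1/4}}\big\}=1+o(1).\qquad\square$$

### 5.9 Proof of Lemma 5

*Step 1: residuals.* Put $z_t=\mathbf\Gamma\zeta_t+e_t$. By (C4), the entries $H_{st}$ of the hat matrix of $(\tilde f_t)$ are $\prec T^{-1}$. Hence $c_{st}=H_{st}v_s/v_t$ satisfies $c_{tt}\prec T^{-1}$ and $\sum_sc_{st}^2\prec T^{-1}$. Whatever the $\alpha_i$ and $\beta_i$,
$$\tilde z_t:=\hat\varepsilon_t/v_t=\mathbf\Gamma\tilde\zeta_t+\tilde e_t,\qquad \tilde\zeta_t=\zeta_t-\sum_sc_{st}\zeta_s,\qquad \tilde e_t=e_t-\sum_sc_{st}e_s .$$

Let $\mathbf P$ be the projection onto the column space of $\mathbf\Gamma$. Put $\tilde{\mathbf E}=(\tilde e_1,\dots,\tilde e_T)$ and $q_t=\|e_t\|^2/N$. Gaussian tail bounds and $T\le CN$ give
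$$\|\zeta_t\|+|e_{it}|+\|\mathbf P\tilde e_t\|\prec1,\qquad \|\tilde\zeta_t-\zeta_t\|+|\tilde e_{it}-e_{it}|\prec T^{-1/2},$$
$$\|\tilde{\mathbf E}\|\prec N^{1/2},\qquad q_t-1\prec N^{-1/2},\qquad \|\tilde e_t\|^2/N-q_t\prec T^{-1}.$$
The operator norm bound uses $\sum_{s,t}c_{st}^2\prec1$. The last bound uses the independence of $e_t$ and $\sum_{s\ne t}c_{st}e_s$, whose inner product is $\prec(N/T)^{1/2}$. In particular, $N/2\le\|\tilde z_t\|^2\prec N$ w.h.p.

*Step 2: the factor space.* Consider the matrix with columns $T^{-1/2}\tilde z_t/\|\tilde z_t\|$. Its factor part has the column space of $\mathbf\Gamma$, and its $r$th singular value is at least $(\log N)^{-C}$ w.h.p. The remaining part has norm $\prec T^{-1/2}$. By Weyl's inequality, Algorithm 2 retains exactly $r$ eigenvectors w.h.p. By Wedin's $\sin\Theta$ theorem, $\mathbf D=\hat{\mathbf P}-\mathbf P$ satisfies $\|\mathbf D\|_F\prec T^{-1/2}$.

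*Step 3: the scales.* Put $\delta_t=\|\mathbf D\tilde e_t\|$. Then $\sum_t\delta_t^2\le\|\mathbf D\|_F^2\|\tilde{\mathbf E}\|^2\prec N/T$. Since $(\mathbf I-\hat{\mathbf P})\mathbf\Gamma=-\mathbf D\mathbf\Gamma$,
$$N\hat v_t^2/v_t^2=\|\tilde e_t\|^2-\|\hat{\mathbf P}\tilde e_t\|^2-2\tilde e_t^\top\mathbf D\mathbf\Gamma\tilde\zeta_t+\|\mathbf D\mathbf\Gamma\tilde\zeta_t\|^2 .$$
It follows that $\hat v_t^2/v_t^2-q_t\prec T^{-1}+N^{-1/2}\delta_t$. Therefore $h_t=v_t^2/\hat v_t^2$ satisfies
$$\sum_t(h_t-q_t^{-1})^2\prec T^{-1},\qquad \sum_t|h_t-q_t^{-1}|\prec1,\qquad h_t-1\prec T^{-1/2}.\tag{20}$$

*Step 4: the intercepts.* By (20), the Gram matrices with weights $\hat v_t^{-2}$ and $v_t^{-2}$ agree up to a relative error $\prec T^{-1/2}$. Hence $\hat\tau/\tau-1\prec T^{-1/2}$. The difference between the two normalized scores for fund $i$ is
$$T^{-1/2}\sum_t(h_t-q_t^{-1})\frac{\tilde f_t}{v_t}z_{it}+T^{-1/2}\sum_t(q_t^{-1}-1)\frac{\tilde f_t}{v_t}z_{it}.$$
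The first term is $\prec T^{-1/2}$ by (20). The summands in the second are independent and symmetric, since changing the sign of $(\zeta_t,e_t)$ preserves $q_t$. Hoeffding's inequality for the signs bounds that term by $\prec N^{-1/2}$.

The score $T^{-1/2}\sum_t\tilde f_tz_{it}/v_t$ is itself $\prec1$, and $\tau\prec T^{1/2}$. With (C4), we obtain $\tau(\hat\alpha_i-\alpha_i^\circ)\prec T^{-1/2}$.

*Step 5: loadings and variances.* Since $\hat z_t=h_t^{1/2}\tilde z_t$, we have $\hat z_{it}-z_{it}\prec T^{-1/2}$. By Step 2, the singular values of $\mathbf A=N^{-1/2}\hat{\mathbf\Xi}^\top\mathbf\Gamma$ lie in $[c,C]$ w.h.p. Also $\|\hat{\mathbf P}\tilde e_t\|\prec(N/T)^{1/2}$. Hence
$$\|N^{-1/2}\hat{\mathbf\Xi}^\top\hat z_t-\mathbf A\zeta_t\|\prec T^{-1/2}.$$
The sample second moments of $(\zeta_t,z_{it})$ differ from their expectations by $\prec T^{-1/2}$. With the orthogonal matrix $\mathbf O=(\mathbf A\mathbf A^\top)^{-1/2}\mathbf A$, we obtain in turn
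$$\|\hat\zeta_t-\mathbf O\zeta_t\|\prec T^{-1/2},\qquad \|\hat\Gamma_i-\mathbf O\Gamma_i\|\prec T^{-1/2},\qquad \hat\sigma_i^2-\sigma_i^2\prec T^{-1/2}.$$
Combining these bounds with Step 4 proves the lemma. $\square$
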